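# LARGE HOMOGENEOUS ZONES AND THE CRITICAL POTENTIAL FUNCTION $t\log^{3/4}(1/t)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Potential functions (PFs) that are nonsmooth at zero produce exactly constant zones in a regularized estimate with positive probability. We ask when the constant regions of an $n\times n$ image are recovered with *high* probability, however large $n$ is. We consider regular piecewise constant images in white Gaussian noise of level $\sigma$. The estimate is a global minimizer of least squares plus a concave PF $\varphi$ on first-order differences, with a small fixed weight.

Suppose that $-t\varphi''(t)\ge\kappa\log^{a-1}(1/t)$ near zero, with $0<a\le3/4$. If $\sigma\le c(\log n)^{a-3/4}$, then with high probability the estimate is exactly constant on each region, outside sparse islands of diameter $n^{o(1)}$. For $a=3/4$, a case that covers all PFs $t^p$ with $0<p<1$, the admissible noise level does not depend on $n$. For PFs equal to $t\log^a(1/t)$ near zero, with $0<a<3/4$, the bound on $\sigma$ is optimal up to a constant factor.

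## 1 INTRODUCTION

An image $x^*$ on $\Lambda=\{1,\dots,n\}^2$ is observed as $y=x^*+\eta$, where the $\eta_v$ are independent $N(0,\sigma^2)$ variables. It is estimated by a global minimizer of

$$\mathcal E_y(x)=\tfrac12\|x-y\|^2+\beta\Phi(x),\qquad \Phi(x)=\sum_{uv}\varphi(|x_u-x_v|),\tag{1}$$

where $uv$ runs over the pairs of horizontal or vertical neighbours.

Nikolova [1, 2] showed that if $\varphi$ is nonsmooth at zero, a pattern of vanishing differences can persist over an open set of data. Such *strongly homogeneous* zones therefore occur with positive probability. Her aim was the recovery of large zones, but this argument does not control the probability as the zone grows.

We study that question with $\varphi$ and $\beta$ fixed. *For large images, nonsmoothness at zero is no longer the criterion. Among the PFs that behave like $t\log^a(1/t)$ at zero, with a small weight, regular constant regions are recovered up to small islands, throughout a range of noise levels independent of $n$, if and only if $a\ge3/4$.* Below this exponent we determine the order of the critical noise level, for $a>0$.

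For nonconvex PFs, lower bounds on the nonzero differences are proved in [3, 4], and edge recovery under small perturbations is studied in [5]. For total variation (TV), there is a support recovery theorem in the continuum at low noise [6]. There are also pixelwise error bounds for a weight $\beta\gtrsim\sigma\log^{3/4}n$ [7]. At fixed weight, the level sets of the TV estimate are ground states of a random field Ising model (see [8]), and this model has no long-range order in the plane [9]. We know of no earlier result giving exactly constant macroscopic regions in the plane with both $\beta$ and $\sigma$ fixed.

The exponent $3/4$ comes from the theorem of Leighton and Shor [10], in the form due to Talagrand [11] and to Ding and Wirth [12]. That theorem does not settle our problem. At fixed $\sigma$, outliers create islands with positive density. Their total pull on a large zone must be shown to cancel, and a nonconvex energy offers no comparison principle. We use an induction on scales in the spirit of [13, 14], together with the second-order condition of [3].

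## 2 REGULARIZED IMAGE ESTIMATE

### 2.1 Potential Functions and Images

Throughout, $\varphi:[0,\infty)\to[0,\infty)$ is continuous, concave, nondecreasing and not identically zero, with $\varphi(0)=0$. For $0<a\le3/4$ we consider the condition

$$(\mathrm H_a)\qquad \varphi\text{ is }\mathcal C^2\text{ on some }(0,t_*),\text{ where }-t\varphi''(t)\ge\kappa\log^{a-1}(1/t),\quad\kappa>0.$$

By integration, $\varphi'(t)\ge\kappa\log^a(1/t)$ near zero. A PF equal to $t\log^a(1/t)$ near zero satisfies $(\mathrm H_a)$. The PFs equal near zero to $t^p$ with $0<p<1$, or to $t\log^{a'}(1/t)$ with $a'\ge3/4$, satisfy $(\mathrm H_{3/4})$.

Distances are in the sup norm. We write $Q(v,L)$ for the square of radius $L$ around $v$, and $\mathcal N(B,R)$ for the $R$-neighbourhood of $B$. For finite $A\subset\mathbb Z^2$, let $f(A)=\sum_Af$. Let $\partial A$ be the set of edges of $\mathbb Z^2$ with exactly one end in $A$, and $\partial_\Omega A$ the subset of those with both ends in $\Omega$. We have $|A|\le|\partial A|^2/16$.

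Sets of sites are connected in the 4-neighbour sense, unless we say 8-connected. Sets of edges are drawn in the dual lattice, and a *circuit* is a simple closed dual path. A set of edges *touches* $B$ if one of its edges has an end in $B$. The *jump* of $x$ across $uv$ is $|x_u-x_v|$. An edge with both ends in $\Lambda$ is *flat* if its jump is zero.

**Definition 1** *The regions of $x^*$ are its level sets. The image is $\Theta$-regular if distinct grey levels differ by at least $1$ and every region $\Omega$ satisfies $|\Omega|\ge n^2/\Theta$, $|\partial\Omega|\le\Theta n$ and*

$$|\partial A|\le\Theta|\partial_\Omega A|\quad\text{for }A\subset\Omega,\ |A|\le\tfrac23|\Omega|.\tag{2}$$

Constant images are examples. So are the magnifications of any fixed digital image with integer grey levels and connected level sets.

### 2.2 Strong Homogeneity of a Large Image

**Definition 2** *An image is $\ell$-homogeneous on $\Omega$ if it is constant on $\Omega\setminus D$ for some set $D$ whose 8-connected components have diameter at most $\ell$.*

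**Theorem 1** *Assume $(\mathrm H_a)$ and let $\Theta\ge1$. There is $\beta_0>0$ such that for each $\beta\in(0,\beta_0]$ there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$, let $x^*$ be $\Theta$-regular, and let*

$$0<\sigma\le c\,(\log n)^{a-3/4}.$$

*There is a set $D\subset\Lambda$, depending only on the noise, with $\mathbb P(v\in D)\le e^{-1/\sigma}$ for every $v$, such that with probability at least $1-1/n$:*

- *the 8-connected components of $D$ have diameter at most $\exp(C\log^{2/3}n)$;*
- *for every region $\Omega$, every global minimizer of (1) is exactly constant on $\Omega\setminus D$, and there it differs from $x^*$ by at most $(\log n)/n$.*

**Theorem 2** *Let $0\le a<3/4$. Assume that $\varphi(t)\le\kappa't\log^a(1/t)$ near zero and, if $a>0$, that $(\mathrm H_a)$ holds. Let $\Theta\ge1$. There is $\beta_0>0$ such that for each $\beta\in(0,\beta_0]$ and each sufficiently large $M$ there is $\theta>0$ with the following property. Let $x^*$ be $\Theta$-regular, let $Q(v,m)$ lie in one region, and let*

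$$\sigma=M(\log m)^{a-3/4}.$$

*The probability that some global minimizer is $m^\theta$-homogeneous on $Q(v,m)$ tends to $0$ as $m\to\infty$, uniformly in $n$, $x^*$ and $v$.*

Take $x^*$ constant and $m$ of order $n$. Theorem 2 then shows that the conclusion of Theorem 1 fails along a sequence $\sigma_n\to0$. For $\varphi(t)=t\log^a(1/t)$ near zero, $0<a<3/4$, the two theorems match up to the constants $c$ and $M$. The case $a=0$ of Theorem 2 covers the modulus PF and the concave PF $\alpha t/(1+\alpha t)$ of [1].

### 2.3 Necessary Conditions for a Minimum

From now on, $x$ is any global minimizer and $r=y-x$.

**Lemma 1** *For $A\subset\Lambda$ and $h>0$,*

$$|r(A)|\le h|A|/2+\beta|\partial A|\varphi(h)/h.\tag{3}$$

*Under $(\mathrm H_a)$, if $\partial A$ has no flat edge, then*

$$\sum\beta\,|\varphi''(|x_u-x_v|)|\le|A|,\tag{4}$$

*the sum being over the edges of $\partial A$ in $\Lambda$ with jump less than $t_*$.*

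*Proof.* Compare $x$ with $x\pm h1_A$. Subadditivity of $\varphi$ gives (3). For (4), add the two comparisons, divide by $h^2$ and let $h\to0$. The remaining edges contribute nonpositive second differences, by concavity. ∎

Under $(\mathrm H_a)$, fix $\tau_0\le\min(1/100,t_*/8)$ with $\varphi'(4\tau_0)\ge4\Theta\varphi(1)$. For $a=0$, require only that $\tau_0\le 1/100$ and that the right derivative at $4\tau_0$ be positive. Set $\beta_0=\tau_0^2/(8\varphi(\tau_0))$. Then (3) gives

$$|r_v|\le\tau_0\quad\text{for all }v.\tag{5}$$

**Remark 1** *By (5), pixels with $|\eta_v|>1/2$ cannot take the level of their region. At fixed $\sigma$, islands of positive density are therefore unavoidable.*

## 3 THE NOISE AT ALL SCALES

Sections 3 to 5 assume $(\mathrm H_a)$. Constants $C$ depend only on $\varphi,\beta,\Theta$. The noise is extended to $\mathbb Z^2$.

### 3.1 Two Estimates

Let $\Gamma_L(f)=\max|f(A)|/|\partial A|$ over nonempty $A\subset Q(0,L)$. Splitting $A$ into components and holes shows that the maximum is attained at a set bounded by a circuit.

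**Lemma 2** *For $L\ge3$ and independent standard Gaussian $\xi_v$,*

$$C^{-1}\log^{3/4}L\le\mathbb E\Gamma_L(\xi)\le C\log^{3/4}L,\qquad\mathbb P(|\Gamma_L(\xi)-\mathbb E\Gamma_L(\xi)|>u)\le2e^{-u^2/2}.$$

*If $\mathbb Ee^{\langle g,f\rangle}\le e^{\rho^2\|g\|^2}$ for all $g$, then $\mathbb P\big(\Gamma_L(f)>C\rho(\log^{3/4}L+u)\big)\le2e^{-u^2}$.*

The expectation bounds are [12, Theorem 1.6 and Proposition 2.2]. The rest follows from Gaussian concentration and Talagrand's comparison theorem for sub-Gaussian processes [15, Section 8.6].

For finite $X\subset\mathbb Z^2$ and $u$ supported in $X$, put

$$\Psi_X(u;g)=\langle g,u\rangle-\tfrac12\|u\|^2-\beta\Phi(u),\qquad F_X(g)=\max_u\Psi_X(u;g),$$

where $\Phi$ now runs over all edges of $\mathbb Z^2$. The function $F_X$ is even and convex on $\mathbb R^X$, and its subdifferential is the convex hull of the maximizers. By truncation, subgradients satisfy $\|u\|_\infty\le\|g\|_\infty$.

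Let $u_X(g)$ be the subgradient of least Euclidean norm; it is odd in $g$. Let $\omega_X(g,s)$ be the $\ell^1$ diameter of the union of the sets $\partial F_X(g')$ over $\|g'-g\|_\infty\le s$.

**Lemma 3** *If the $g_v$ are independent, with $|g_v|\le T$ and densities at most $\rho$, then $\mathbb E\,\omega_X(g,s)\le16|X|^3\rho s\,(T+2|X|s)$.*

*Proof.* Let $h=2|X|s$ and

$$S=\sum_{v\in X}\big[F_X(g+h1_v)+F_X(g-h1_v)-2F_X(g)\big].$$

Fix $p\in\partial F_X(g)$. The convex function $f\mapsto F_X(g+f)-F_X(g)-\langle p,f\rangle$ is nonnegative, and it is at most $S$ at the points $\pm h1_v$. It is therefore at most $S$ on the cube $\|f\|_\infty\le2s$. Its subgradients on the cube of radius $s$ thus have $\ell^1$ norm at most $S/s$, so $\omega_X\le2S/s$.

The $v$-th second difference has integral at most $2h^2(T+h)$ over $g_v\in[-T,T]$, because the partial derivative is monotone and bounded by $T+h$. Hence $\mathbb ES\le2|X|\rho h^2(T+h)$. ∎

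### 3.2 Bad Sites and Clusters

Let $N=10^4$, and let $L_0$ be the largest power of $2$ not exceeding $\min(1/\sigma,\sqrt n)$. Set

$$L_{k+1}=L_k^N,\qquad t_k=L_k^{-1/10},\qquad\ell_k=L_k^{1/40},$$
$$K_k=\beta\kappa\log^a\frac1{2t_k},\qquad\varepsilon=L_0^{-2},\qquad c_0=\frac1{20\Theta^3}.$$

Call $k$ *admissible* if $L_k\le\sqrt n$ and $\sigma(\log L_k)^{3/4-a}\le c$. If some $k\ge1$ is admissible, then $L_0>1/(2\sigma)$. By taking $c$ small and $n$ large, we can make $L_0$ as large as needed. For admissible $k$ and $1\le\lambda\le3N\log L_k$, we can likewise make

$$\frac{1+\sigma\lambda^{3/4}+\varepsilon\lambda^{3/4}+\varepsilon\lambda^{1-a}}{K_k}\tag{6}$$

as small as needed. For the last term and $k\ge1$, use $\varepsilon\lambda^{1-2a}\le4(\sigma\lambda^{3/4-a})^2$.

Tile $\mathbb Z^2$ by *$j$-blocks* of side $L_{j+1}$. For a set of edges $S$, let $n_j(S)$ be the number of $j$-blocks it touches, and put

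$$W_k(S)=\sum_{j<k}L_j^{150}\,n_j(S).$$

For $L$ a power of $2$, let $\eta^{[L]}_v$ be the midpoint of the interval $(iL^{-2},(i+1)L^{-2})$, $i\in\mathbb Z$, that contains $\eta_v$. Finer roundings determine coarser ones.

We define sets $B_k$ of bad sites recursively. A site $v$ is in $B_0$ if $|\eta^{[L_0]}|>t_0/100$ somewhere in $Q(v,L_0)$. Given $B_0,\dots,B_k$, put

$$D_k=\bigcup_{j<k}\mathcal N(B_j,L_j^{30}).$$

For $j<k$, a *$j$-cluster* is an 8-connected component of $D_{j+1}$ that meets $B_j$ and is not contained in $B_{j+1}$. These sets are finite by Lemma 4 below.

For a power of two $L\ge L_k$, write $\eta'=\eta^{[L]}$, $\lambda=\log L$ and $\delta=L^{-2}$. Define two fields, both zero outside the clusters:

- $U(v)=u_X(\eta')_v$, where $X$ is the $j$-cluster containing $v$ with the largest $j<k$;
- $O_s(v)=\sum_X\omega_X(\eta',s)/|X|$, summed over the $j$-clusters containing $v$, for all $j<k$.

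Consider the following conditions on $Q(v,L)$, where $A$ runs over its subsets and $s$ over $[\delta,1]$.

**(G1)** $|\eta'|\le L_k$ on $Q(v,L)$, and $|B_k\cap Q(v,L)|\le L_k^3$.

**(G2)** $|\eta'(A)|\le c_0K_k|\partial A|$.

**(G3)** $|U(A)|\le\lambda^{3/4}W_k(\partial A)$ and $O_s(A)\le2\varepsilon s|A|+\lambda^{3/4}W_k(\partial A)$.

The set $B_{k+1}$ consists of the sites where one of these fails for $L=L_{k+1}$.

**Lemma 4**

1. *Every 8-connected component of $D_k$ not contained in $B_k$ is a $j$-cluster for some $j<k$. We call it a cluster of stage $k$.*
2. *A $j$-cluster $X$ has diameter at most $L_j^{34}$ and satisfies $L_j^{60}\le|X|\le L_j^{70}$. On $X$ we have $|\eta|,|\eta'|\le L_j+1$. A square of side $L_{j+1}/2$ meets at most $L_j^3$ $j$-clusters.*
3. *The clusters of stage $k$ touched by $S$ satisfy $\sum|X|^2\le W_k(S)$. If $S$ is connected, then $W_k(S)\le\varepsilon|S|+\ell_k$; if also $|S|\ge\ell_k$, then $W_k(S)\le\varepsilon|S|$.*

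*Proof.* For 1, take the largest $j<k$ such that the component meets $B_j$.

For 2, use induction on $j$ and pick $v\in X\setminus B_{j+1}$. A site of $X$ outside $\mathcal N(B_j,L_j^{30})$ lies in a cluster of stage $j$. That cluster has diameter at most $L_{j-1}^{34}$ and meets or adjoins $\mathcal N(B_j,L_j^{30})$. Hence $X\subset\mathcal N(B_j,2L_j^{30})$.

By (G1) at $v$, at most $L_j^3$ sites of $B_j$ lie near $v$, so $X$ has diameter at most $10L_j^{33}$. The other assertions follow from (G1) at $v$, since every $j$-cluster contains a square of radius $L_j^{30}$ centred in $B_j$.

For 3, use 2, the bound $n_j(S)\le C(1+|S|/L_{j+1})$ for connected $S$, and $\ell_k=L_{k-1}^{250}$. ∎

By induction, the event $v\in B_k$ depends only on $\eta^{[L_k]}$ in $Q(v,2L_k)$, and it is invariant under $\eta\mapsto-\eta$. The $j$-cluster containing $v$ depends only on $\eta^{[L_{j+1}]}$ in $Q(v,3L_{j+1})$.

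### 3.3 Probability of a Bad Site

**Lemma 5** *Let $k$ be admissible. Then*

$$\mathbb P(v\in B_k)\le p_k:=\exp\big(-\log^{3/2}L_k-L_0^{3/2}\big).$$

*For every power of two $L\ge L_k$, condition (G3) fails with probability at most $\exp(-2\lambda^{3/2}-2L_0^{3/2})$. The same bound holds for (G2) if $\lambda\le3N\log L_k$.*

*Proof.* The bound for $B_0$ is a Gaussian tail estimate. Assume the bounds on $B_0,\dots,B_k$. The assertion on (G2) follows from Lemma 2 and (6), since rounding changes $\eta(A)$ by at most $|\partial A|/L$.

For (G3), write $U=\sum_{j<k}U^j$, where $U^j$ is the change made by the $j$-clusters. Similarly write $O_s=\sum_{j<k}O_s^j$. The field $U^j$ is odd in the noise, so it has mean zero.

To bound the mean of $O^j_s$, condition on $\eta^{[L_{j+1}]}$. This fixes the $j$-clusters. On such a cluster the $\eta_v$ are independent, with densities at most $3L_{j+1}^2$; here we use $1/\sigma\le2L_0$. Since $\omega_X(\eta',s)\le\omega_X(\eta,2s)$, Lemma 3 bounds its conditional mean by $L_{j+1}^3s$. A site belongs to a $j$-cluster with probability at most $L_{j+1}p_j$. Therefore

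$$\mathbb EO_s(v)\le s\sum_jL_{j+1}^4p_j\le\varepsilon s.$$

Let $f$ be $U^j$ or $O_s^j$. Its $\ell^1$ norm on a $j$-block is at most $L_j^{75}$. The block sums split into boundedly many families of independent variables. By Hoeffding's lemma and Hölder's inequality, the centred block sums satisfy the hypothesis of Lemma 2 with $\rho=CL_j^{75}$.

The union of the blocks contained in $A$ has block perimeter at most $4n_j(\partial A)$, and the rest of $A$ lies in $n_j(\partial A)$ blocks. Lemma 2 with $u=L_j\lambda^{3/4}$ thus gives

$$|f(A)-\mathbb Ef(A)|\le L_j^{80}\lambda^{3/4}n_j(\partial A)\quad\text{for all }A\subset Q(v,L),$$

except with probability $2\exp(-L_j^2\lambda^{3/2})$. A union bound over $j$ and dyadic $s$, with monotonicity in $s$, gives (G3).

It remains to treat (G1) for $L=L_{k+1}$. Its first part is again a Gaussian tail estimate. If its second part fails, the square contains at least $L_k/100$ sites of $B_k$ at mutual distances greater than $4L_k$. By independence, this has probability at most $(9L_{k+1}^2p_k)^{L_k/100}$. The failure probabilities sum to at most $p_{k+1}$. ∎

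## 4 LOCAL BEHAVIOUR OF THE ESTIMATOR

This section is deterministic. Put $D_0'=B_0$ and

$$D'_{k+1}=B_{k+1}\cup D_k\cup\mathcal N(B_k,L_k^{10}).$$

Note that $D_k'\subset D_k\cup B_k$.

**Proposition 1** *For every admissible $k$, $\;|x_v-x_v^*|\le t_k$ for all $v\in\Lambda\setminus D_k'$.*

In Sections 4.1 to 4.3 we assume this at stages $0,\dots,k$. We write $t=t_k$, $K=K_k$ and $W=W_k$.

### 4.1 Short Contours

**Lemma 6** *Let $I\subset\Lambda$ be bounded by a circuit with fewer than $\ell_k$ edges, none of them flat. Then $I\subset D_k$, or $\partial I$ touches $B_k$.*

*Proof.* Suppose that $\partial I$ does not touch $B_k$. An edge of $\partial I$ with both ends in one region and outside $D_k'$ would have jump at most $2t$. It would contribute more than $t^{-1/2}\ge|I|$ to (4), which is impossible. Applying (2) to the intersection of $I$ with each region gives $|\partial I|\le\Theta T$, where $T$ counts the edges of $\partial I$ that touch $D'_k$. For $k=0$ this is absurd.

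Let $k\ge1$. If $|\partial I|<\ell_{k-1}$, the lemma at stage $k-1$ gives $I\subset D_k$. Otherwise, the clusters of stage $k-1$ contribute at most $4\varepsilon|\partial I|$ to $T$, by Lemma 4. The remaining edges touch $\mathcal N(B_{k-1},L_{k-1}^{10})$, and by (G1) there are at most $L_{k-1}^{24}$ of them. So at least one such edge exists, and $|\partial I|\le2\Theta L_{k-1}^{24}$. Hence $I\subset\mathcal N(B_{k-1},L_{k-1}^{30})$. ∎

### 4.2 The Background Image

We now separate the islands from the large-scale part of $x$. Fix a region $\Omega$, and shift the grey levels so that $x^*=0$ on $\Omega$.

A *cell* is an 8-connected component of $D_k\cup B_k$. A cell that meets $B_k$ is a *core*; the other cells are clusters of stage $k$. Let $\bar X$ be $X$ together with its neighbours, and let $V(S)=\sum|X|^2$, summed over the cells touched by $S$. An edge is *clean* if both its ends are in $\Omega$ and in no cell.

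For each cell $X$ meeting $\Lambda$, the pigeonhole principle gives $\tau_X\in[1/4,1/2]$ such that $|x|$ takes no value in $(\tau_X,\tau_X+1/(8|X\cap\Lambda|))$ on $X\cap\Lambda$. Call a site of $\Lambda$ *kept* if it is in a cell $X$ and $|x_v|\le\tau_X$, or if it is in $\Omega$ and in no cell.

An edge in $\Lambda$ with exactly one kept end has jump at least $1/2$ if it touches no cell, and at least $1/(8|X|)$ if it touches $X$. Let $\zeta=x$ at kept sites, and $\zeta=-1$ elsewhere on $\mathbb Z^2$.

Define $b$ as a minimizer of $\mathrm{TV}(b)=\sum_{uv}|b_u-b_v|$ under two constraints:

- $b=\zeta$, except possibly at sites of $\Lambda$ that lie in cells;
- on each edge, $b_u-b_v$ lies between $0$ and $\zeta_u-\zeta_v$.

An edge on which $b$ varies is not flat for $x$. Moreover:

**(B)** *Every component of $\{b>s\}$ or of $\{b\le s\}$ contains a site where $b$ is prescribed.*

Otherwise, replacing $b$ on that component by the nearest neighbouring value would preserve the constraints and decrease $\mathrm{TV}(b)$. In particular, $\max b$ is the maximum of $x$ on $\Omega$ outside the cells, so $-1\le b\le t$.

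Let $q>-1$, and let $P$ be a subset of $\{b>q\}$. Let $G$ be increasing and 1-Lipschitz, with $G(0)=0$. We use test functions

$$w=G(b-q)\,1_P\le1,\qquad A_h=\{w>h\}=P\cap\{b>s(h)\},\qquad s(h)=q+G^{-1}(h).$$

An edge of $\partial P$ is *cut* if both its ends are in $\{b>q\}$. Let $\nu$ be the number of cut edges. Let $\partial^\circ A$ denote the clean edges of $\partial A$. Integrals in $h$ run over $(0,\max w)$.

**Lemma 7** *Every component of $\partial A_h$ has at least $\ell_k$ edges, or contains a cut edge, or touches $B_k$. Furthermore,*

$$\beta\Phi(x)-\beta\Phi(x-w)\ge\int\big[K|\partial^\circ A_h|-2\beta\varphi(1)|\partial A_h|-CV(\partial A_h)\big]dh-CK\nu,\tag{7}$$

$$|\partial A_h|\le\Theta|\partial^\circ A_h|+8\Theta V(\partial A_h)+\Theta n\,1\{|A_h\cap\Omega|>\tfrac23|\Omega|\}.\tag{8}$$

*Proof.* A component violating the first assertion contains a short circuit $\partial I$, each edge of which separates $\{b>s(h)\}$ from its complement. Each such edge has an end in $\Lambda$, so $I\subset\Lambda$. Lemma 6 gives $I\subset D_k$, which contradicts (B).

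On an uncut edge, $w_u-w_v$ lies between $0$ and $\zeta_u-\zeta_v$. If both ends are kept, the jump of $x$ decreases by $|w_u-w_v|$. This lowers $\beta\varphi$, and on a clean edge it does so by at least $K|w_u-w_v|$.

If only one end is kept and the jump is $d$, concavity bounds the increase of $\varphi$ by $|w_u-w_v|\varphi(d)/d$. Here $\varphi(d)/d$ is at most $2\varphi(1)$, or $8|X|\varphi(1)$ if the edge touches the cell $X$. On a cut edge, $\varphi$ increases by at most $\varphi(1)$. The coarea formula now gives (7).

Let $T\le4V(\partial A_h)$ count the edges of $\partial A_h$ that touch a cell. Then

$$|\partial A_h|-T\le|\partial(A_h\cap\Omega)|,\qquad|\partial_\Omega(A_h\cap\Omega)|\le|\partial^\circ A_h|+T.$$

Apply (2) if $|A_h\cap\Omega|\le\frac23|\Omega|$, and $|\partial\Omega|\le\Theta n$ otherwise. This gives (8). ∎

For a given rounding $\eta'$, define $e$ by

$$r=\eta'-U-b+e.\tag{9}$$

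On $\Omega$ outside the cells, $e=\eta-\eta'$. On a cell $X$ that is a cluster, $|e|\le|X|$, by (5) and Lemma 4.

Suppose that all neighbours of such a cluster lie in $\Omega$. Then $X\subset\Omega$, by (2) for the other regions and the connectedness of $\mathbb Z^2\setminus\Lambda$. On $X$ we then have

$$e=(\eta-\eta')+U-u,\qquad u:=(x-b)1_X.$$

If in addition $b=s$ on $\bar X$, minimality of $x$ shows that $u$ maximizes $\Psi_X(\cdot\,;\eta-s)$. Hence

$$\sum_X|U-u|\le\omega_X(\eta',|s|+\delta).\tag{10}$$

### 4.3 The Main Inequality

Let $k+1$ be admissible, $L=L_{k+1}$, $t'=t_{k+1}$ and $v_0\in\Omega\setminus B_{k+1}$. By (G1) and Lemma 4, the cores that meet $Q(v_0,L/2+1)$ have at most $L_k^4$ sites in all. On them $|e|\le3L_k$.

Take $q\in[t'/8,t']$ and $P\subset Q(v_0,L/2)$. Let $\chi=1$ if $P$ meets or adjoins a core, and $\chi=0$ otherwise. Put $\alpha=1/N$.

**Lemma 8** *Suppose that either* (a) *$G(s)=s$, or* (b) *$G(s)=\min(s,q^{1-\alpha}s^\alpha)$ and $\nu=0$. Then*

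$$\mathrm{TV}(w)+\langle b,w\rangle\le L_k^9\,(\chi\max w+\nu).\tag{11}$$

*Proof.* Let $S_h=\bigcup_{h'\ge h}\partial A_{h'}$. By Lemmas 4 and 7, for $S=\partial A_h$ and for $S=S_h$,

$$W(S),\ V(S)\le\varepsilon|S|+2L_k^8(\chi+\nu).\tag{12}$$

In this proof, "cluster" means a cell that is not a core. Write $w_X=\min_Xw$ and $b_X=\min_Xb$.

*Comparison.* In case (a), call a cluster *inner* if $\bar X\subset P$. Then $x-w$ equals $q$ on its neighbours and $q+u$ on $X$. Replacing $u$ by a maximizer lowers the energy by

$$g_X=F_X(\eta-q)-\Psi_X(u;\eta-q).$$

In case (b), call $X$ inner if $w$ is a positive constant on $\bar X$, and set $g_X=0$.

Minimality of $x$, together with (9) and $0\le w\le b$ on $P$, gives

$$\beta\Phi(x)-\beta\Phi(x-w)+\tfrac12\langle b,w\rangle\le\langle\eta'-U,w\rangle+\langle e,w\rangle-\sum_{X\text{ inner}}g_X.\tag{13}$$

By (G2) and (G3), the first term on the right is at most

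$$\int\big[c_0K|\partial A_h|+\lambda^{3/4}W(\partial A_h)\big]dh.$$

In $\langle e,w\rangle$, the terms $\eta-\eta'$ contribute at most $\varepsilon\langle b,w\rangle$. The cores contribute at most $3L_k^5\chi\max w$.

*Inner clusters.* We claim that

$$\langle U-u,w\rangle_X-g_X\le w_X\,\omega_X(\eta',2b_X)+|X|^2\operatorname{osc}_Xw.\tag{14}$$

In case (b) this follows from (10). In case (a), take $u'\in\partial F_X(\eta-q-w_X)$. Then

$$\Psi_X(u;\eta-q)-w_Xu(X)\le F_X(\eta-q-w_X)\le F_X(\eta-q)-w_Xu'(X).$$

Hence $w_X(U-u)(X)-g_X\le w_X(U-u')(X)$. Since $q+w_X=b_X$ and $|U-u|\le|X|$ on $X$, this proves (14).

In both cases $G(s/2)\le2^{-\alpha}G(s)$. So for $h\in[2^{-\alpha}w_X,w_X)$ we have $X\subset A_h$ and $b_X\le2s(h)$. By (G3),

$$\sum_{X\text{ inner}}w_X\,\omega_X(\eta',2b_X)\le C\int O_{4s(h)}(A_h)\,dh\le C\varepsilon\langle b,w\rangle+C\lambda^{3/4}\int W(\partial A_h)\,dh.$$

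*Remaining terms, case* (a). A cluster that is not inner contributes at most $|X|^2\max_Xw\le|X|^2\operatorname{osc}_{\bar X}w$. These terms and the oscillations in (14) sum to at most $\int W(\partial A_h)\,dh$.

*Remaining terms, case* (b). A cluster that is not inner is touched by $S_h$ whenever $h<\max_Xw$. Such clusters therefore contribute at most $\int W(S_h)\,dh$.

Let $S_h^\circ$ consist of the edges of $S_h$ that touch no cell. Since $|S_h|\le|S_h^\circ|+4V(S_h)$, inequality (12) gives

$$W(S_h)\le2\varepsilon|S_h^\circ|+3L_k^8\chi.$$

Also, $\int|S_h^\circ|\,dh$ is the sum of $w_u$ over the edges $uv$ that touch no cell and have $w_u>w_v$.

Put $\mu=\beta\kappa\lambda^{a-1}$. The edges with $w_u-w_v\ge\alpha\mu w_u$ contribute at most $\mathrm{TV}(w)/(\alpha\mu)$ to this sum.

Any other edge has both ends in $P$ and is clean. Since $G$ is concave and $sG'(s)\ge\alpha G(s)$, its jump is less than $\mu b_u$. As $\mu b_u\ge1/L$, condition $(\mathrm H_a)$ gives $\beta|\varphi''|\ge1/b_u$ at that jump.

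For each level $s$, the set $Z=P\cap\{b=s\}$ has no flat boundary edge, because $\nu=0$. By (4), at most $s|Z|$ of these other edges have $u\in Z$. Summing over the levels,

$$\int|S_h^\circ|\,dh\le\frac{\mathrm{TV}(w)}{\alpha\mu}+\langle b,w\rangle.$$

*Conclusion.* Insert these estimates in (13), and use (7), (8) and (12). The last term of (8) vanishes because $L\le\sqrt n$. By the smallness of (6),

$$\frac K{2\Theta}\mathrm{TV}(w)+\frac14\langle b,w\rangle\le C\lambda^{3/4}L_k^8(\chi\max w+\nu).$$

This implies (11). ∎

### 4.4 Proof of Proposition 1

Assume the proposition up to stage $k$, and let $v_0\in\Omega\setminus D'_{k+1}$. Then $v_0$ is in no cell, so $b_{v_0}=x_{v_0}$. By symmetry it suffices to exclude $b_{v_0}>t'$. Recall that $L=t'^{-10}$ and $L_k^9\le t'^{-1/100}$.

*Step 1.* Apply Lemma 8(a) with $q=t'/8$ and $P=\{b>q\}\cap Q(v_0,L/2)$, for which $\nu\le5L$. It shows that $\{b>t'/4\}$ has at most $CL_k^9t'^{-2}L$ sites in this square. So for some $\rho\in(L/4,L/2]$, the set $\{b>t'/4\}\cap Q(v_0,\rho)$ has at most $t'^{-3}$ cut edges.

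*Step 2.* Apply Lemma 8(a) to that set, with $q=t'/4$. It gives $\mathrm{TV}(w)\le t'^{-4}$.

Let $P_0$ be the component of $v_0$ in $\{b>t'/2\}$. If $P_0$ left $Q(v_0,L/4)$, we would have $|\partial A_h|\ge L/4$ for all $h<t'/4$, and hence $\mathrm{TV}(w)\ge t'^{-9}/16$. So $P_0\subset Q(v_0,L/4)$.

*Step 3.* Apply Lemma 8(b) to $P_0$, with $q=t'/2$. Now $\max w\le q^{1-\alpha}$, so some $h<q$ satisfies

$$|\partial A_h|\le L_k^9q^{-\alpha}\le2L_k^{9.1}.$$

This bounds the diameter of the component $P_1$ of $v_0$ in $\{b>q+h\}$. Lemma 8(a), applied to $P_1$ with base level $q+h$ and $\nu=0$, forces $\chi=1$. Hence $v_0$ is within $2L_k^{9.1}+L_k^4+1\le L_k^{10}$ of $B_k$, a contradiction.

*Initial stage.* Let $v_0\in\Omega\setminus B_0$, $L=L_0$ and $t'=t_0$. On $Q(v_0,L)$ we have $|\eta|\le t'/99$ and, by (5), $|x-x^*|\le2\tau_0$. Take $b=x$ on $\Omega$ and $b=-1$ elsewhere, with no cells.

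For the test functions of case (a), inequalities (7) and (8) hold with $V=0$ and $K=\beta\varphi'(4\tau_0)\ge4\Theta\beta\varphi(1)$. Also $\langle\eta,w\rangle\le\langle b,w\rangle/10$. Comparing $x$ with $x-w$ gives

$$\mathrm{TV}(w)+\langle b,w\rangle\le C\nu.$$

If $b_{v_0}>t'$, Steps 1 and 2 show that $P_0\subset Q(v_0,L/4)$. The same inequality for $P_0$, with $\nu=0$, gives $w=0$, a contradiction. ∎

## 5 STRONG HOMOGENEITY

We prove Theorem 1. Let $k$ be the largest index with $L_k\le\sqrt n$; it is admissible. Let $L\in[n,2n)$ be a power of $2$, and put $D=D_k\cap\Lambda$.

### 5.1 Size of the Islands

If $k=0$, then $D$ is empty. Otherwise Lemma 5 gives

$$\mathbb P(v\in D)\le\sum_j9L_j^{60}p_j\le e^{-1/\sigma}.$$

By the same lemma, the following hold with probability at least $1-1/n$:

- (G2) and (G3) hold on $Q(0,L)$;
- $B_j$ misses $Q(0,2n)$ for every $j\le k$ with $\log L_j\ge(4\log n)^{2/3}$.

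The second statement includes $j=k$, so no core meets $\Lambda$. Lemma 4 then gives the bound on the diameters. It also gives $|D|\le\varepsilon n^2\le|\Omega|/3$ for every region.

### 5.2 Equality of the Levels

Fix $\Omega$, with $x^*=0$ on it. Let $s_+$ and $s_-$ be the maximum and the minimum of $x$ on $\Omega\setminus D$. Put $T_+=\{b=s_+\}$.

For small $h>0$, the function $h1_{T_+}$ is a test function with $q=s_+-h$ and no cut edges. By Lemmas 7 and 4, both $V(\partial T_+)$ and $W(\partial T_+)$ are at most $\varepsilon|\partial T_+|$. Minimality and (7) give, as $h\to0$,

$$K|\partial^\circ T_+|-C|\partial T_+|\le r(T_+).$$

A cluster that meets $T_+$ either has $\bar X\subset T_+$ or is touched by $\partial T_+$. So (9) and (10) give

$$r(T_+)\le(\eta'-U)(T_+)-s_+|T_+|+\delta|T_+|+O_{|s_+|+\delta}(T_+)+W(\partial T_+).$$

Using (G2), (G3), (6) and $\delta|T_+|\le|\partial T_+|$, we obtain

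$$\big(s_+-\tfrac12|s_+|\big)|T_+|\le2c_0K|\partial T_+|-K|\partial^\circ T_+|.$$

Now use (8) and $|\partial T_+|\ge4|T_+|/n$. They yield

$$s_+-\tfrac12|s_+|\le\begin{cases}-K/(\Theta n)&\text{if }|T_+\cap\Omega|\le\frac23|\Omega|,\\[2pt] 6c_0\Theta^2K/n&\text{in all cases.}\end{cases}\tag{15}$$

The same argument for $-x$ produces a set $T_-$ and gives (15) for $-s_-$.

Suppose that $s_+>s_-$. Then $T_+\cap T_-\cap\Omega\subset D$, so one of the two sets occupies at most two thirds of $\Omega$. By symmetry, let it be $T_+$. The first line of (15) gives

$$s_-<s_+\le-\frac{2K}{3\Theta n}.$$

The second line, for $-s_-$, gives $|s_-|\le12c_0\Theta^2K/n=3K/(5\Theta n)$. These two bounds are incompatible.

Thus $s_+=s_-$. By (15), this common value is at most $K/n\le(\log n)/n$ in absolute value. ∎

## 6 LOSS OF STRONG HOMOGENEITY

We prove Theorem 2. Put $Q=Q(v,m)$, $Q'=Q(v,m/2)$, $Q''=Q(v,m/4)$ and $\lambda=\log m$. Normalize $x^*=0$ on $Q$. Constants $C$ do not depend on $M$.

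Let $\vartheta\le1/4$ be small, depending on $M$. By Lemma 2 and a union bound, there is an absolute $c_1>0$ such that the following hold with probability tending to one.

**(E1)** Some $A_*\subset Q''$, bounded by a circuit, has $|\eta(A_*)|\ge c_1M\lambda^a|\partial A_*|$.

**(E2)** Every $A\subset Q$ of diameter at most $m^\vartheta$ has $|\eta(A)|\le C\vartheta^{3/4}M\lambda^a|\partial A|$.

**(E3)** $|\eta(Q'')|\le m$.

For small $\vartheta$, the set $A_*$ has diameter greater than $m^\vartheta$. Also, (3) with $h=1/m$ gives

$$|r(A)|\le C\lambda^a|\partial A|\quad\text{for all }A\subset Q.\tag{16}$$

Suppose that $x$ is $m^\theta$-homogeneous on $Q$, with constant value $s$.

### 6.1 The Case $a>0$

Require $M\vartheta^{3/4-a}\le c$, and put $\theta=\vartheta/(100N)$. The largest $k$ with $L_k\le m^\vartheta$ is admissible, and $k\ge1$ for large $m$. By Lemma 5, with probability tending to one, $B_k$ misses $Q(v,2m)$ and (G3) holds on $Q(v,L)$ for the power of two $L\in[m,2m)$.

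A component of $\{x\ne s\}$ that meets $Q'$ has diameter at most $m^\theta$. Its outer circuit has no flat edge, and its length is at most $4(m^\theta+1)^2<\ell_k$. By Lemma 6, the component lies in $D_k$.

Hence $x=s$ on $Q'\setminus D_k$, and $|s|\le t_k$ by Proposition 1. Estimate (10) therefore applies to every cluster of stage $k$ that meets $Q''$, with $u=x-s$.

Let $A\subset Q''$ be bounded by a circuit of length at least $\ell_k$. By (G3) and Lemma 4,

$$\big|r(A)-\eta(A)+s|A|\big|\le2\varepsilon(|s|+\delta)|A|+C\varepsilon\lambda^{3/4}|\partial A|.$$

Here $\varepsilon\lambda^{3/4}\le4\sigma^2\lambda^{3/4}=o(\lambda^a)$. With (16), this gives

$$\big|\eta(A)-s|A|\big|\le\tfrac12|s||A|+C\lambda^a|\partial A|.$$

Taking $A=Q''$ and using (E3), we get $|s|\le C\lambda^a/m$. Taking $A=A_*$ then gives $|\eta(A_*)|\le C\lambda^a|\partial A_*|$. For large $M$, this contradicts (E1).

### 6.2 The Case $a=0$

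With probability tending to one, $|\eta|\le\tau_0$ on $Q$. By (5), all jumps in $Q$ are then at most $4\tau_0$. Let $K=\beta\varphi'_+(4\tau_0)>0$. Choose $\theta=\vartheta$ so small that the bound in (E2) is at most $K|\partial A|/2$. By symmetry, assume $s\ge0$.

Components of $\{x>s\}$, $\{x<0\}$ or $\{x<s\}$ that meet $Q''$ have diameter at most $m^\theta$. Lowering $x$ slightly on a component $A$ of the first kind gives $K|\partial A|\le r(A)\le\eta(A)$. Raising it on one of the second kind gives $K|\partial A|\le-\eta(A)$. Both contradict (E2), so $0\le x\le s$ on $Q''$.

At least $m^{2-\theta}/C$ sites of $Q''$ have $x=s$. By (16) and (E3), $x(Q'')\le Cm$. Hence $s\le Cm^{\theta-1}$.

Raising $x$ on a component of the third kind gives $K|\partial A|\le-\eta(A)+s|A|$. This again contradicts (E2), since $s|A|\le Cm^{2\theta-1}|\partial A|$.

Thus $x=s$ on $Q''$, and so $s\le C/m$. Now (16) gives $|\eta(A_*)|\le C|\partial A_*|$, which contradicts (E1) for large $M$. ∎

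## 7 CONCLUSION

With a small fixed weight, a concave PF that is at least as curved at zero as $t\log^{3/4}(1/t)$ recovers regular constant regions of any size, up to sparse islands, at a fixed small noise level. The exponent cannot be lowered. For $t\log^a(1/t)$ with $0<a<3/4$, the critical noise level has order $(\log n)^{a-3/4}$.

Theorem 2 exhibits defects whose size is a power of the window size $m$. It does not show that all zones have vanishing density when $\sigma$ is fixed and $n\to\infty$. We also leave open the discontinuous "0-1" PF, higher-order differences and blurred data.
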